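\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\bs}{{\bar s}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DM}{\Delta_{\bs}(M)}

\title{High probability generalization bounds for uniformly stable algorithms\\ in general norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Vondr\'ak (2019) bounded the estimation error of a $\gamma$-uniformly stable algorithm with range $[0,1]$ by $O(\gamma\log(n)\log(n/\delta)+\sqrt{\log(1/\delta)/n})$, with probability $1-\delta$ over $n$ samples. The first term has since been reduced to the optimal $\gamma\log(1/\delta)$, for real values and for values in a Hilbert space (Nguyen-Cung and Nguyen, 2026).

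We extend this theory to general norms. We prove the bound $O(\gamma\log(n/\delta)+\sqrt{\log(1/\delta)/n})$ in every Banach space of type~2, that is, in every norm in which a fixed function has sampling error $O(1/\sqrt n)$. The overhead $\log n$ is now additive. It drops to a power at most $1/2$ of $\log n$ in 2-smooth spaces and vanishes in Hilbert spaces. We show that the exponents $1$ and $1/2$ are best possible, so the logarithm-free bound is false even for 2-smooth norms. For spaces of type $q<2$ we find the optimal rate up to constant factors, and it contains the new term $\gamma^{q-1}$. All the upper bounds come from one representation of the estimation error as an average of martingales with at most $\log_2 n$ steps.
\end{abstract}

\section{Introduction}
The problem we study is as follows. Let $X$ be a separable Banach space and $Z$ a domain. An algorithm $M$ assigns to a dataset $\bs=(s_1,\ldots,s_n)\in Z^n$ and a point $z\in Z$ a vector $M(\bs,z)$ in the unit ball $B_X$. It is \emph{$\gamma$-uniformly stable} if $\|M(\bs,z)-M(\bs',z)\|\le\gamma$ for every $z$ whenever $\bs$ and $\bs'$ differ in one element. For $\bs$ drawn i.i.d.\ from a distribution $\cP$, we want tail bounds on the \emph{estimation error}
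\[
\DM=\Big\|\E_{z\sim\cP}[M(\bs,z)]-\frac1n\sum_{i\in[n]}M(\bs,s_i)\Big\|.
\]

When $X=\R$ and $M(\bs,z)$ is the loss of the learned model on $z$, this is the generalization gap. Other spaces arise when many quantities have to generalize at once. The gradient of the loss is measured in the norm dual to that of the parameters. The loss of a randomized algorithm, as a function of the random seed, is an element of an $L_q$ space.

\subsection{Prior work}
For $X=\R$, Bousquet and Elisseeff \cite{BE02} proved that $\DM=O((\gamma\sqrt n+1/\sqrt n)\sqrt{\log(1/\delta)})$ with probability $1-\delta$. After a first improvement in \cite{FV18}, Feldman and Vondr\'ak \cite{FV19} obtained
\begin{equation}\label{eq:fv}
\DM=O\Big(\gamma\log(n)\log(n/\delta)+\sqrt{\log(1/\delta)/n}\Big).
\end{equation}
Bousquet, Klochkov and Zhivotovskiy \cite{BKZ20} replaced $\log(n/\delta)$ by $\log(1/\delta)$, and Fan and Lei \cite{FL24} gave such a bound in Hilbert spaces. Nguyen-Cung and Nguyen removed the last factor of $\log n$, first for $X=\R$ \cite{NN26a} and then for every Hilbert space \cite{NN26b}:
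\begin{equation}\label{eq:nn}
\DM=O\Big(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n}\Big).
\end{equation}
This is the result closest to ours. As long as its right-hand side is at most a constant, it is optimal already for $X=\R$ (\cite{NN26b}; see also \cite{Dew26}).

The real-valued rate is thus settled, and the next question is which norms admit such a bound. The proof in \cite{NN26b} uses orthogonality. Concentration inequalities for Hilbert spaces often extend to all 2-smooth spaces \cite{Pin94}, and one might expect the same of eq.~\eqref{eq:nn}.

\subsection{Our contribution}
Our main result is stated in terms of type, martingale type and martingale cotype (Definition~\ref{def:type}). Every Banach space has martingale type $1$ and martingale cotype $\infty$, so the only restriction on $X$ is type~2. This restriction is needed even for an algorithm that ignores its data.

\begin{thm}\label{thm:main}
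Let $X$ have type $2$, martingale type $\alpha\in[1,2]$ and martingale cotype $\beta\in[2,\infty]$, all with constant $T$, and put $\kappa=1/\alpha-1/\beta$. Let $M\colon Z^n\times Z\to B_X$ have uniform stability $\gamma\in(0,1]$, and put $h=\log\min\{n,1/\gamma\}$. For every distribution $\cP$ and $\delta\in(0,1/e]$,
\[
\Pr_{\bs\sim\cP^n}\left[\DM\ge c\left(\gamma\log\frac1\delta+\gamma\,h^{\kappa}\log^{1-\kappa}\frac1\delta+\sqrt{\frac{\log(1/\delta)}{n}}\right)\right]\le\delta,
\]
where $c$ depends only on $T$.
\end{thm}

In the three main cases, the terms that involve $\gamma$ are bounded as follows.
\begin{center}
\begin{tabular}{lll}
any space of type 2 & $\kappa=1$ & $O(\gamma\log(n/\delta))$\\
any 2-smooth space & $\kappa=1/2$ & $O(\gamma\sqrt{\log(n/\delta)\log(1/\delta)})$\\
any Hilbert space & $\kappa=0$ & $O(\gamma\log(1/\delta))$
\end{tabular}
\end{center}
So eq.~\eqref{eq:fv} holds, with a factor of $\log n$ to spare, in every norm in which it could hold. For $\delta\le1/n$, every such norm has the optimal rate of the real line. The last row recovers eq.~\eqref{eq:nn} by a different proof. Below type~2, the dependence on $\gamma$ is no longer linear.

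\begin{thm}\label{thm:q}
Let $X$ have type $q\in(1,2)$ with constant $T$, and let $M,\gamma,\cP,\delta$ be as above. Then, with $c$ depending only on $q$ and $T$,
\[
\Pr_{\bs\sim\cP^n}\left[\DM\ge c\left(\gamma^{q-1}+\gamma\log\frac1\delta+n^{1/q-1}+\sqrt{\frac{\log(1/\delta)}{n}}\right)\right]\le\delta.
\]
\end{thm}

Our third result shows that the new terms are necessary. Say that $X$ \emph{admits error $\Delta$ at $(n,\gamma)$} if there are a distribution $\cP$ and a $\gamma$-uniformly stable $M\colon Z^n\times Z\to B_X$ with $\Pr[\DM\ge\Delta]\ge0.9$.

\begin{thm}\label{thm:lower}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] For $1<q<2$, the space $\ell_q$ admits error $\max\{(\gamma/4)^{q-1},\,0.9\,n^{1/q-1}\}$ for all $n$ and all $\gamma\in(0,1]$.
\item[(b)] Some 2-smooth space admits error $\gamma\log^{1/2-\eps}(1/\gamma)$ for all $n$ and all sufficiently small $\gamma$.
\item[(c)] Some space of type 2 admits error $\gamma\log^{1-\eps}(1/\gamma)$ for all $n$ and all sufficiently small $\gamma$.
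\end{enumerate}
\end{thm}

Part (a) and the real-valued lower bound show that all four terms of Theorem~\ref{thm:q} are needed in $\ell_q$. Parts (b) and (c), taken at $\gamma=1/\sqrt n$, show that the powers of $\log n$ in the first two rows of the table cannot be lowered. In particular, eq.~\eqref{eq:nn} fails for 2-smooth spaces. These two parts concern the worst space in a class. We do not claim that $\kappa$ is the best exponent for each individual space.

\paragraph{Proof approach:}
We reveal the samples in a random order, halving the number of hidden samples at each step. At each step we record how much the \emph{influence} of a hidden sample has changed, and we evaluate that change on other hidden samples. This gives a martingale whose average over the order is the estimation error, up to $2\gamma$ and a sampling term. The influence of a sample is itself a martingale, and stability bounds it by $2\gamma$. Martingale cotype limits the total size of its increments, and martingale type limits how the resulting errors add up. For the lower bounds we build norms on a tree in which each influence stays small while the errors of all steps point along one path.

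\subsection{Applications}
\paragraph{Randomized algorithms:}
Suppose that a real-valued loss is bounded and stable only in the $q$-th mean over the random seed. The case $q=2$ is treated in \cite{NN26b}. We obtain the optimal rate for every $q\in(1,2)$ (Corollary~\ref{cor:rand}).

\paragraph{Gradients in non-Euclidean geometry:}
For algorithms whose parameters are stable in a non-Euclidean norm, we bound the distance between the empirical and the true gradient in the dual norm (Corollary~\ref{cor:grad}). The loss need not be convex, and the constant depends only on the geometry of the norm.

\subsection{Other related work}
Liu, Lugosi, Neu and Tao \cite{LLNT17} use the martingale type of the hypothesis space to bound a real-valued generalization gap. Our question also resembles the study of the factor $\log n$ in Pisier's inequality on the discrete cube. There, Ivanisvili, van Handel and Volberg \cite{IHV20} showed that type alone gives a Poincar\'e inequality with no logarithm. Theorem~\ref{thm:lower} shows that the estimation error behaves differently.

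Several of our tools are borrowed. The centering, leave-one-out and dataset size reductions are from \cite{FV18,FV19}. The use of moments, and of telescoping conditional expectations over dyadic scales, is from \cite{BKZ20}. Averaging martingales over the order of the coordinates is used by Eskenazis \cite{Esk21}. Lemma~\ref{lem:jn} is a form of the classical John--Nirenberg argument \cite{Gar73}. Simulating a martingale by oscillations at separated frequencies, as we do in Lemma~\ref{lem:tree}, goes back to Bourgain \cite{Bou83}. Lemma~\ref{lem:type2} relies on a theorem of Pisier and Xu \cite{PX87}.

\section{Preliminaries}
All maps are assumed measurable. We write $\bs^{j\gets y}$ for $\bs$ with $s_j$ replaced by $y$, $|\cdot|$ for the Euclidean norm, and $\|Y\|_{L_p}=(\E\|Y\|^p)^{1/p}$. The $\epsilon_i$ are independent uniform signs. The letter $C$ denotes absolute constants, and $c$ denotes constants that may depend on $T$ and $q$. Both may change from line to line.

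\begin{defn}\label{def:type}
Let $T\ge1$. The space $X$ has \emph{type $q\in[1,2]$} with constant $T$ if $\E\|\sum_i\epsilon_ix_i\|^q\le T^q\sum_i\|x_i\|^q$ for all finite sequences $(x_i)$ in $X$. It has \emph{martingale type $\alpha$}, respectively \emph{martingale cotype $\beta<\infty$}, with constant $T$ if every finite martingale difference sequence $(d_k)$ in $X$ satisfies
\[
\E\Big\|\sum_kd_k\Big\|^\alpha\le T^\alpha\sum_k\E\|d_k\|^\alpha,\qquad\text{respectively}\qquad\sum_k\E\|d_k\|^\beta\le T^\beta\,\E\Big\|\sum_kd_k\Big\|^\beta .
\]
Martingale cotype $\infty$ imposes no condition. The space is \emph{2-smooth} if, for some $S$, $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+S\|y\|^2$ for all $x,y$.
\end{defn}

Multiplying by indicators shows that both martingale inequalities also hold conditionally on the initial $\sigma$-field. A 2-smooth space has martingale type 2, and hence type 2 \cite{Pis16}. A Hilbert space has $\alpha=\beta=2$ with $T=1$. For $q\le2$, the space $L_q$ has type $q$ with $T=1$.

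It is standard that a sampling error of $O(1/\sqrt n)$ for all distributions on $B_X$ forces type 2. Indeed, sample $\pm x_i/\|x_i\|$ with probability proportional to $\|x_i\|^2$. The central limit theorem then gives the type 2 inequality for Gaussian coefficients, which implies it for signs.

We use two facts about moments. First, since $x_+^p\le p^pe^x$, a random variable $W\ge0$ satisfies
\begin{equation}\label{eq:mgf}
\E e^W\le e^a\quad\Longrightarrow\quad\|W\|_{L_p}\le a+p\qquad(a\ge0,\ p\ge1).
\end{equation}

\begin{lem}\label{lem:sum}
Let $X$ have type $q$ with constant $T$, let $\xi_1,\ldots,\xi_m\in X$ be independent with mean zero, and let $p\ge2$. Then
\[
\E\Big\|\sum_i\xi_i\Big\|^p\le B_p(m)^p\cdot\frac1m\sum_i\E\|\xi_i\|^p,\qquad\text{where }B_p(m)=C\big(Tm^{1/q}+\sqrt{pm}\big).
\]
\end{lem}
\begin{proof}
By symmetrization, $\|\sum\xi_i\|_{L_p}\le2\|\sum\epsilon_i\xi_i\|_{L_p}$. For fixed $x_i$, type bounds the mean of $\|\sum\epsilon_ix_i\|$ and McDiarmid's inequality bounds its deviation from the mean. Its $L_p$ norm is therefore at most $T(\sum\|x_i\|^q)^{1/q}+C\sqrt p\,(\sum\|x_i\|^2)^{1/2}$. By H\"older's inequality this is at most $(Tm^{1/q}+C\sqrt{pm})(\frac1m\sum\|x_i\|^p)^{1/p}$. Put $x_i=\xi_i$ and take $p$-th moments.
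\end{proof}

\paragraph{Estimation error:}
For $A\subseteq[n]$, let $\av_A$ be the operator that averages a function of $(\bs,z)$ over the coordinates $s_j$, $j\in A$, with $z$ fixed. Define
\[
L(\bs,z)=M(\bs,z)-\E_{z'\sim\cP}M(\bs,z'),\qquad\phi=\av_{[n]}L,\qquad K=L-\phi,\qquad u_j=K-\av_{\{j\}}K .
\]
We call $u_j$ the influence of sample $j$. Since $K$ has uniform stability $2\gamma$, we have $\|u_j\|\le2\gamma$. Also, $u_j$ has mean zero in $s_j$ and mean zero in $z$. Put
\[
F(\bs)=\frac1n\sum_{i\in[n]}(\av_{\{i\}}K)(\bs,s_i),
\]
where, as everywhere below, the averaging is done before $s_i$ is substituted for $z$. Then $\DM\le\|F\|+2\gamma+\|\frac1n\sum_i\phi(s_i)\|$. The function $\phi$ depends only on $z$, has mean zero and has norm at most 2. Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:split}
\|\DM\|_{L_p}\le\|F\|_{L_p}+2\gamma+c\big(n^{1/q-1}+\sqrt{p/n}\big).
\end{equation}

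\paragraph{Moment bounding function:}
Let $D_p(n,\gamma)$ be the supremum of $\|\DM\|_{L_p}$ over all $Z$, $\cP$ and $\gamma$-uniformly stable $M\colon Z^n\times Z\to B_X$. The dataset size reduction of \cite{FV19} takes the form
\begin{equation}\label{eq:size}
D_p(n,\gamma)\le D_p(m,\gamma)\qquad\text{for }1\le m\le n.
\end{equation}
To see this, write $\frac1n\sum_iL(\bs,s_i)$ as the average of $\frac1m\sum_{i\in I}L(\bs,s_i)$ over all sets $I$ of size $m$. Once the samples outside $I$ are fixed, the latter is the error of a $\gamma$-uniformly stable algorithm on $m$ samples. Now use the triangle inequality in $L_p$.

\section{Proof of the Main Result}
This section proves Theorems~\ref{thm:main} and \ref{thm:q}. By eq.~\eqref{eq:split}, the task is to bound the moments of $F$. If $n=1$ then $F=0$, so we assume $n\ge2$.

\subsection{Overview of our approach}
We describe the case of type 2 and ignore constants.

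\paragraph{Decomposition.}
We write $F$ as an average of martingales $Y_1+\dots+Y_r$ with $r\le\log_2n$. Each $Y_k$ is a normalized double sum over two independent blocks of samples. Two applications of Lemma~\ref{lem:sum} show that it has the size of one summand $V_k$. The $V_k$ are the increments of a martingale bounded by $2\gamma$.

\paragraph{Adding up the steps.}
In a window of $\ell$ steps, martingale cotype gives $\sum\E\|V_k\|^\beta\lesssim\gamma^\beta$. Martingale type then bounds the expected norm of $\sum Y_k$ over the window by $\gamma\ell^\kappa$. This holds conditionally on any past, so a stopping argument upgrades it to an exponential tail. For the $p$-th moment we cut the $r$ steps into $p$ windows, which gives $\gamma p\lceil r/p\rceil^\kappa$.

\subsection{Martingale decomposition}
A \emph{schedule} consists of integers $n\ge m_1>\dots>m_r\ge2$ with $m_{k+1}=\lfloor m_k/2\rfloor$ for $k<r$, together with weights $0\le b_k\le2m_k$. We allow $r=0$, and we always have $r\le\log_2n$. Put $m_{r+1}=0$ and $n_k=\lfloor(m_k-m_{k+1})/2\rfloor$. Since $m_k-m_{k+1}\ge\max\{2,m_k/2\}$, we have $n_k\ge m_k/6$, and so $b_k\le12n_k$.

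Let $\pi$ be a uniformly random permutation of $[n]$, independent of $\bs$. The set hidden before step $k$ is $A_k=\pi([m_k])$. Let $I_k$ and $J_k$ be the images under $\pi$ of two fixed disjoint sets of $n_k$ integers in $(m_{k+1},m_k]$. For $0\le k\le r$, let $\F_k$ be generated by the pairs $(\pi(l),s_{\pi(l)})$ with $l>m_{k+1}$. For $j\in A_k$ define
\[
u_{k,j}(y,z)=(\av_{A_k\setminus\{j\}}u_j)(\bs^{j\gets y},z),\qquad u_{0,j}=0,\qquad v_{k,j}=u_{k,j}-u_{k-1,j}.
\]
The functions $v_{k,j}$ are determined by $\F_{k-1}$, and they have mean zero in $y$ and in $z$ separately. Finally, let
\[
Y_k=\frac{b_k}{n_k^2}\sum_{i\in I_k}\sum_{j\in J_k}v_{k,j}(s_j,s_i).
\]
This variable is $\F_k$-measurable. Given $\F_{k-1}$ and $\pi$, the samples indexed by $A_k$ are i.i.d.\ from $\cP$. Hence $\E[Y_k\mid\F_{k-1}]=0$.

\begin{lem}\label{lem:decomp}
There is a random schedule, independent of $\bs$ and $\pi$, such that $F(\bs)=\E[Y_1+\dots+Y_r\mid\bs]$.
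\end{lem}
\begin{proof}
Fix $\bs$. Let $A$ be a uniformly random set of size $m$, and let $i$ be uniform in $A$. Put $W(m)=\E[(\av_AK)(\bs,s_i)]$, so that $W(1)=F$ and $W(n)=0$. For $m\ge2$, let $j$ be uniform in $A\setminus\{i\}$ and put $G(m)=\E[(\av_{A\setminus\{j\}}u_j)(\bs,s_i)]$. Since $\av_{A\setminus\{j\}}u_j=\av_{A\setminus\{j\}}K-\av_AK$, we have $G(m)=W(m-1)-W(m)$. Therefore $F=\sum_{m=2}^nG(m)$.

Let $d=\lfloor\log_2n\rfloor$ and choose an integer $t$ uniformly from $[2^d,2^{d+1})$. List the numbers $\lfloor t/2^l\rfloor$ for $l=0,\ldots,d-1$, drop the first one if it exceeds $n$, and call the result $m_1,\ldots,m_r$. Let $w(m)$ be the largest power of 2 not exceeding $m$. Each $m\in[2,n]$ appears in the list with probability $1/w(m)$. Put $b_k=\sum_{l\ge k}w(m_l)\le2m_k$. With the convention $G(m_0)=0$, summation by parts gives
\[
F=\E_t\sum_{k=1}^rw(m_k)G(m_k)=\E_t\sum_{k=1}^rb_k\big(G(m_k)-G(m_{k-1})\big).
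\]
In each summand of $Y_k$, the pair $(i,j)$ is the image under $\pi$ of two fixed distinct positions in $[m_k]$. It is thus a uniform pair of distinct elements of $A_k$, and also of $A_{k-1}$ if $k\ge2$. So $\E_\pi Y_k=b_k(G(m_k)-G(m_{k-1}))$.
\end{proof}

By Jensen's inequality it suffices to bound $\|\sum_kY_k\|_{L_p}$ for each schedule, and we now fix one. Let $y,z\sim\cP$ be fresh independent points and let $j^*=\pi(1)$, an index that lies in every $A_k$. Define
\[
U_k=u_{k,j^*}(y,z),\qquad V_k=U_k-U_{k-1}.
\]
For $k\ge1$, $U_k$ is the conditional expectation of $u_{j^*}(\bs^{j^*\gets y},z)$ given $\pi,y,z$ and the samples outside $A_k$. So $(U_k)_{k\ge1}$ is a martingale whose $k$-th $\sigma$-field contains $\F_{k-1}$. Moreover $\|U_k\|\le2\gamma$ and $\|V_k\|\le4\gamma$.

\begin{lem}\label{lem:step}
If $X$ has type $q$ with constant $T$, then for all $p\ge2$,
\[
\E[\|Y_k\|^p\mid\F_{k-1}]\le\Big(C\big(T^2m_k^{2/q-1}+p\big)\Big)^p\;\E[\|V_k\|^p\mid\F_{k-1}].
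\]
\end{lem}
\begin{proof}
Condition on $\F_{k-1}$ and $\pi$. Apply Lemma~\ref{lem:sum} to the sum over $i$, with $(s_j)_{j\in J_k}$ fixed. Then apply it to each inner sum over $j$, with $s_i$ fixed. This bounds the $p$-th moment of $Y_k$ by
\[
\Big(\frac{b_kB_p(n_k)^2}{n_k^2}\Big)^p\cdot\frac1{n_k}\sum_{j\in J_k}\E_{y,z}\|v_{k,j}(y,z)\|^p .
\]
The expression in parentheses is at most $12B_p(n_k)^2/n_k\le C(T^2m_k^{2/q-1}+p)$. Given only $\F_{k-1}$, a random element of $J_k$ and the index $j^*$ are both uniform in $A_k$. Averaging over $\pi$ finishes the proof.
\end{proof}

\subsection{An exponential bound for a window of steps}

\begin{lem}\label{lem:jn}
Let $Y_1,\ldots,Y_\ell$ be bounded martingale differences in $X$, and let $a>0$. Suppose that for every $k$,
\[
\E[\|Y_k+\dots+Y_\ell\|\mid\F_{k-1}]\le a\qquad\text{and}\qquad\E\Big[\exp\Big(\max_{l\ge k}\|Y_l\|/a\Big)\Bigm|\F_{k-1}\Big]\le2.
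\]
Then $\E[\exp(\|Y_k+\dots+Y_\ell\|/(100a))\mid\F_{k-1}]\le e$ for every $k$.
\end{lem}
\begin{proof}
We use backward induction on $k$, starting from the empty sum. Condition on $\F_{k-1}$. Let $\tau$ be the first $l\ge k$ with $\|Y_k+\dots+Y_l\|>32a$, or $\infty$ if there is none. Doob's inequality gives $\Pr[\tau<\infty]\le1/32$. If $\tau=\infty$, the whole sum has norm at most $32a$. If $\tau=l$, it has norm at most $32a+\|Y_l\|+\|Y_{l+1}+\dots+Y_\ell\|$, and the inductive hypothesis applies to the last term given $\F_l$. By the Cauchy--Schwarz inequality, the expectation in question is at most
\[
e^{0.32}\Big(1+e\,\E\big[\mathbf 1_{\tau<\infty}\,e^{\|Y_\tau\|/(100a)}\big]\Big)\le e^{0.32}\big(1+e\sqrt{2/32}\big)<e.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:window}
Under the assumptions of Theorem~\ref{thm:main}, every interval $J=[k,k']\subseteq[r]$ of at most $\ell$ steps satisfies
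\[
\E\Big[\exp\Big(\Big\|\sum_{l\in J}Y_l\Big\|\Big/(c\gamma\ell^\kappa)\Big)\Bigm|\F_{k-1}\Big]\le e.
\]
\end{lem}
\begin{proof}
All expectations are conditional on $\F_{k-1}$. The martingale differences $V_{k+1},\ldots,V_{k'}$ have a sum of norm at most $4\gamma$, and $\|V_k\|\le4\gamma$. For $\beta<\infty$, martingale cotype gives $\sum_{l\in J}\E\|V_l\|^\beta\le(1+T^\beta)(4\gamma)^\beta\le(8T\gamma)^\beta$. By H\"older's inequality,
\[
\sum_{l\in J}\E\|V_l\|^2\le(8T\gamma)^2\ell^{1-2/\beta}.
\]
For $\beta=\infty$ this is immediate. Combining it with $\|V_l\|\le4\gamma$ and Lemma~\ref{lem:step} for $q=2$, we get
\begin{equation}\label{eq:Ysum}
\sum_{l\in J}\E\|Y_l\|^p\le(cp\gamma)^p\,\ell^{1-2/\beta}\qquad(p\ge2).
\end{equation}
Martingale type, H\"older's inequality and eq.~\eqref{eq:Ysum} with $p=2$ give
\[
\E\Big\|\sum_{l\in J}Y_l\Big\|\le T\Big(\sum_{l\in J}\E\|Y_l\|^\alpha\Big)^{1/\alpha}\le T\ell^{1/\alpha-1/2}\Big(\sum_{l\in J}\E\|Y_l\|^2\Big)^{1/2}\le c\gamma\ell^\kappa .
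\]
Next, $1-2/\beta\le2\kappa\le p\kappa$, so eq.~\eqref{eq:Ysum} implies $\E\max_{l\in J}\|Y_l\|^p\le(cp\gamma\ell^\kappa)^p$ for all $p\ge2$. Expanding the exponential and using $p^p\le e^pp!$, we get $\E\exp(\max_{l\in J}\|Y_l\|/a)\le2$ for $a=c\gamma\ell^\kappa$ with $c$ large enough. Both estimates also apply to every final segment of $J$, conditionally on its own past. Lemma~\ref{lem:jn} completes the proof.
\end{proof}

\subsection{The bounds on estimation error}
Let $p=\lceil\log(1/\delta)\rceil+1$. By Markov's inequality, $\DM\le eD_p(n,\gamma)$ with probability at least $1-\delta$. It remains to bound $D_p(n,\gamma)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split $[r]$ into at most $p$ intervals of length at most $\ell=\lceil r/p\rceil$. Let $W$ be the sum over these intervals $J$ of $\|\sum_{l\in J}Y_l\|/(c\gamma\ell^\kappa)$. Applying Lemma~\ref{lem:window} to the intervals from last to first gives $\E e^W\le e^p$. By eq.~\eqref{eq:mgf} and Lemma~\ref{lem:decomp},
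\[
\|F\|_{L_p}\le c\gamma p\,\lceil(\log_2n)/p\rceil^\kappa\le c\gamma\big(p+(\log_2n)^\kappa p^{1-\kappa}\big).
\]
This holds for every dataset size. So eqs.~\eqref{eq:split} and \eqref{eq:size} give, for every $m\le n$,
\[
D_p(n,\gamma)\le c\Big(\gamma p+\gamma(\log_2m)^\kappa p^{1-\kappa}+\sqrt{p/m}\Big).
\]
Take $m=\min\{n,\lceil\gamma^{-2}\rceil\}$. Then $\log_2m\le1+3h$ and $\sqrt{p/m}\le\sqrt{p/n}+\gamma p$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
Put $a_k=T^2m_k^{2/q-1}\ge1$. By Lemma~\ref{lem:step} there is an absolute constant $C_0$ such that $\E[\|Y_k\|^l\mid\F_{k-1}]\le(C_0\gamma(a_k+l))^l$ for all integers $l\ge1$. Since $(a_k+l)^l\le(2a_k)^l+(2l)^l$,
\[
\E\big[e^{\|Y_k\|/(20C_0\gamma)}\mid\F_{k-1}\big]\le e^{a_k/10}+\sum_{l\ge1}(e/10)^l\le e^{a_k}.
\]
The $a_k$ decrease geometrically, so $\sum_ka_k\le cn^{2/q-1}$. Iterating the last display and using eq.~\eqref{eq:mgf} and Lemma~\ref{lem:decomp}, we get $\|F\|_{L_p}\le c\gamma(n^{2/q-1}+p)$. As before, for every $m\le n$,
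\[
D_p(n,\gamma)\le c\Big(\gamma m^{2/q-1}+\gamma p+m^{1/q-1}+\sqrt{p/m}\Big).
\]
Take $m=\min\{n,\lceil\gamma^{-q}\rceil\}$. Then $\gamma m^{1/q}\le2$, so the first term is at most twice the third. If $m=n$ we are done. Otherwise $m^{1/q-1}\le\gamma^{q-1}$ and $\sqrt{p/m}\le\sqrt{\gamma p\cdot\gamma^{q-1}}\le\gamma p+\gamma^{q-1}$.
\end{proof}

\section{Lower Bounds}
This section proves Theorem~\ref{thm:lower}. We first reduce it to finding certain functions on a finite group, and then to finding certain norms on a tree.

\subsection{Reduction to functions on a group}

\begin{lem}\label{lem:group}
Let $\mathbb G$ be a finite abelian group, $\mu$ a distribution on $\mathbb G$, $E$ a normed space and $q\ge1$. Let $H_a\colon\mathbb G\to E$ be given for each $a$ in the support of $\mu$. With $x$ uniform in $\mathbb G$ and $a,b\sim\mu$, all independent, put
\[
R=\|H_a(x)\|_{L_q},\qquad\Gamma=\|H_a(x)-H_a(x-b)\|_{L_q},\qquad\Theta=\big\|\E_a[H_a(x)-H_a(x-a)]\big\|_{L_q}.
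\]
For every $n$ there are a distribution $\cP$ and an algorithm $M\colon Z^n\times Z\to\ell_q(E)$ with $\|M(\bs,z)\|=R$, uniform stability $2\Gamma$, and $\Pr[\DM\ge\Theta/2]\ge0.9$.
\end{lem}
\begin{proof}
Let $\cP$ be uniform on $Z=[10n^2]$. Let $\Omega$ be the finite probability space of a uniform shift $y\in\mathbb G$ and labels $a_z\sim\mu$ for $z\in Z$, all independent. The space $L_q(\Omega;E)$ embeds isometrically in $\ell_q(E)$. Define $M(\bs,z)\in L_q(\Omega;E)$ by
\[
M(\bs,z)=H_{a_z}\Big(y+\sum_{j:\,s_j\ne z}a_{s_j}\Big).
\]
For any fixed $\bs$ and $z$, the argument of $H_{a_z}$ is uniform and independent of the labels. So $\|M(\bs,z)\|=R$. If $s_j\ne z$, then $a_{s_j}$ is independent of $a_z$, and deleting the term $a_{s_j}$ changes $M(\bs,z)$ by a vector of norm $\Gamma$. Replacing a sample deletes at most one term and inserts at most one. Hence $M$ has uniform stability $2\Gamma$.

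With probability at least $0.9$ the samples are distinct. Fix such a dataset and put $x=y+\sum_ja_{s_j}$. Then $M(\bs,z)=H_{a_z}(x-a_z)$ if $z$ occurs in $\bs$, and $M(\bs,z)=H_{a_z}(x)$ otherwise. On $\Omega$, the conditional expectation given $x$ of $\E_zM(\bs,z)-\frac1n\sum_iM(\bs,s_i)$ is therefore
\[
(1-n/|Z|)\,\E_a[H_a(x)-H_a(x-a)].
\]
Conditional expectation does not increase the norm, so $\DM\ge0.9\,\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $E=\R$, $\mathbb G=\Z_2$, $\mu(1)=\eta=(\gamma/4)^q$, $H_0=0$ and $H_1(x)=\eta^{-1/q}(-1)^x$. Then $R=1$, $2\Gamma=4\eta^{1/q}=\gamma$ and $\Theta/2=\eta^{1-1/q}=(\gamma/4)^{q-1}$. For the other term, let $\cP$ be uniform on $[10n^2]$ and let $M(\bs,z)$ be the basis vector $e_z$. When the samples are distinct, the error vector has $n$ coordinates of absolute value at least $0.9/n$.
\end{proof}

\subsection{Reduction to a norm on a tree}
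Fix an integer $r\ge2$ and let $N=r^2$. Consider the tree whose nodes are the sequences of at most $r$ vectors from $\{\pm1\}^N$. The children of an internal node $v$ are the nodes $(v,\sigma)$ with $\sigma\in\{\pm1\}^N$. A leaf $\theta=(\theta_1,\ldots,\theta_r)$ has the ancestors $\theta_{<k}=(\theta_1,\ldots,\theta_{k-1})$ for $k\in[r]$.

Let $\cT_r$ be the vector space of arrays $g=(g_v)$ that assign a vector $g_v\in\R^N$ to each internal node, and let $e_{v,i}$ be its standard basis. An array gives the edge from $v$ to $(v,\sigma)$ the weight
\[
\omega_g(v,\sigma)=\langle g_v,\sigma\rangle/\sqrt N,\qquad\text{so that}\quad|\omega_g(v,\sigma)|\le|g_v|.
\]
For a leaf $\theta$ and $i\in[N]$, define
\[
w_i(\theta)=\sum_{k=1}^r\theta_k(i)\,e_{\theta_{<k},i},\qquad w(\theta)=\frac1{\sqrt N}\sum_{i=1}^Nw_i(\theta).
\]
Both arrays have a unit vector at each ancestor of $\theta$ and vanish elsewhere. Under $w_i(\theta)$ every edge has weight at most $1/r$ in absolute value. Under $w(\theta)$ every edge on the path to $\theta$ has weight 1. The first array will play the role of an influence, and the second that of the error.

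\begin{lem}\label{lem:tree}
Suppose a norm on $\cT_r$ satisfies $\|w_i(\theta)\|\le A$ and $\|w(\theta)\|\ge B$ for all $i$ and $\theta$. If $\gamma\le r^{-11r}$, then $\ell_2(\cT_r)$ admits error $\gamma B/(16A)$ at $(n,\gamma)$ for every $n$.
\end{lem}
\begin{proof}
If $v$ has length $k-1$, then $e_{v,i}$ is the average of $\theta_k(i)w_i(\theta)$ over the leaves below $v$. So $\|e_{v,i}\|\le A$.

Let $P=6r^7$ and $L_k=P^{r-k}$ for $0\le k\le r$. We apply Lemma~\ref{lem:group} with $q=2$, $\mathbb G=\Z_{L_0}^N$ and $\mu$ uniform on $\{-e_1,\ldots,-e_N\}$. We write $H_i$ for $H_{-e_i}$. For $x\in\mathbb G$ and $k\in[r]$, let
\[
\theta_k(x)=\big((-1)^{\lfloor x_i/L_k\rfloor}\big)_{i\in[N]},\qquad t_{k,i}(x)=\operatorname{dist}(x_i,2L_k\Z),\qquad d_k(x)=\min_j\operatorname{dist}(x_j,L_{k-1}\Z).
\]
These are well defined on $\mathbb G$ because $P$ is even. Note that $0\le t_{k,i}\le L_k$, and that $t_{k,i}(x+e_i)-t_{k,i}(x)$ is the $i$-th entry of $\theta_k(x)$. Define
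\[
H_i(x)=\sum_{k=1}^r\min\{t_{k,i}(x),d_k(x)\}\;e_{\theta_{<k}(x),i}.
\]
Then $R\le A\sum_{k\ge1}L_k\le AP^r$.

Consider a move from $x$ to $x+e_j$. Each coefficient in $H_i$ changes by at most 1. The node $\theta_{<k}(x)$ can change only if $x_j+1\in L_{k-1}\Z$. In that case the $k$-th coefficient is 0 after the move and at most 1 before it. Hence we always have $\|H_i(x+e_j)-H_i(x)\|\le rA$.

Call $x$ \emph{good} if $d_k(x)>L_k$ for all $k$. By the union bound, $x$ fails to be good with probability at most $3rN/P=1/(2r^4)$. For good $x$, none of the nodes $\theta_{<k}$ changes, and each minimum equals $t_{k,i}$ both before and after the move. Therefore
\[
H_i(x+e_j)-H_i(x)=\mathbf 1_{i=j}\;w_i(\theta(x))\qquad\text{for good }x.
\]
It follows that $\Gamma^2\le A^2/N+r^2A^2/(2r^4)\le2A^2/r^2$. Since $\frac1N\sum_iw_i(\theta)=w(\theta)/r$, we also have $\Theta\ge B/(2r)$.

Multiply the algorithm of Lemma~\ref{lem:group} by $\gamma r/(4A)$. The result has uniform stability at most $\gamma$ and norm at most $\gamma rP^r\le\gamma r^{11r}\le1$. With probability at least $0.9$, its error is at least $\gamma B/(16A)$.
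\end{proof}

It remains to find norms for which $B/A$ is large and the smoothness or type constant does not depend on $r$. In both constructions, $\nu\ge2$ is a fixed integer.

\subsection{A 2-smooth norm}

\begin{lem}\label{lem:smooth}
There is a norm on $\cT_r$ that is 2-smooth with $S=4\nu+10$, and for which one can take $A=2r^{1/(2\nu)}$ and $B=\sqrt{r/\nu}$.
\end{lem}
\begin{proof}
\emph{The norm.} For a nonnegative vector $\xi=(x_0,(x_\sigma),(y_\sigma))$, where $\sigma$ ranges over $\{\pm1\}^N$, let
\[
\Phi(\xi)=x_0^\nu+\sum_\sigma\frac{x_\sigma^\nu}{1-y_\sigma},\qquad\Lambda(\xi)=\inf\{\lambda>0:\Phi(\xi/\lambda)\le1\}.
\]
Here $\Phi=\infty$ if some $y_\sigma\ge1$. The function $\Phi$ is nondecreasing. It is convex because $x^{\nu/2}$ and $u^2/(1-y)$ are convex. So $\Lambda$ is nondecreasing, positively homogeneous and subadditive. Put $\Psi_v=0$ at the leaves, and at internal nodes put
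\[
\Psi_v(g)=\Lambda(\xi_v(g)),\qquad\xi_v(g)=\Big(2|g_v|^2,\ \big(\Psi_{(v,\sigma)}(g)\big)_\sigma,\ \big(\omega_g(v,\sigma)^2\big)_\sigma\Big).
\]
By induction from the leaves, $\Psi_v$ is 2-homogeneous and $\Psi_v(g+g')\le\Psi_v(g)/t+\Psi_v(g')/(1-t)$ for all $t\in(0,1)$. Optimizing over $t$ gives the triangle inequality for $\Psi_v^{1/2}$. Also $\Psi_{\rm root}(g)\ge\Psi_v(g)\ge2|g_v|^2$ for all internal $v$. So $\|g\|=\Psi_{\rm root}(g)^{1/2}$ is a norm.

Suppose $g_v\ne0$. In $\xi=\xi_v(g)$ we have $y_\sigma\le x_0/2$. So $\Phi(\xi/\lambda)$ is continuous and strictly decreasing for $\lambda\ge x_0$, and it is at least 1 at $\lambda=x_0$. Hence $\lambda=\Psi_v(g)$ solves $\Phi(\xi/\lambda)=1$, and $y_\sigma/\lambda\le1/2$.

\emph{The values $A$ and $B$.} Let $\lambda$ and $\lambda'$ be the values of $\Psi$ at an ancestor of $\theta$ and at the next node on the path to $\theta$. For $g=w(\theta)$ we have $(\lambda'/\lambda)^\nu\le1-1/\lambda$, which implies $\lambda\ge\lambda'+1/\nu$. So $\|w(\theta)\|^2\ge r/\nu$. For $g=w_i(\theta)$ we have $\lambda\ge2$ and
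\[
\lambda^\nu=2^\nu+\frac{\lambda'^\nu}{1-1/(N\lambda)}\le2^\nu+(1+1/N)\lambda'^\nu.
\]
So $\|w_i(\theta)\|^{2\nu}\le2^\nu r(1+1/N)^r\le2^{\nu+1}r$, which gives the value of $A$.

\emph{Smoothness.} Put $\rho=\nu+2$. At a point $\zeta$ whose $y$-coordinates are at most $1/2$, we claim that
\begin{equation}\label{eq:hess}
\nabla^2\Phi(\zeta)[\eta,\eta]\le\rho\sum_l\partial_l\Phi(\zeta)\,\eta_l^2/\zeta_l .
\end{equation}
Here $l$ ranges over the positive coordinates of $\zeta$, and $\eta$ vanishes on the others. For the term $x_0^\nu$ this is clear. For a term $f=x^\nu/(1-y)$, write the corresponding part of $\eta$ as $(xa,yb)$ and let $u=y/(1-y)\le1$. The left side is $f\cdot(\nu(\nu-1)a^2+2\nu uab+2u^2b^2)$, and the right side is $\rho f\cdot(\nu a^2+ub^2)$. The claim follows from $2uab\le a^2+ub^2$.

Fix $g,g'$ and consider the line $g+tg'$. Since $N\ge2$, an arbitrarily small perturbation of $g$ ensures that $g_v+tg'_v\ne0$ for all $v$ and all real $t$. By continuity it suffices to treat this case. At every internal node, $\Psi_v(g+tg')$ is then positive, and it is smooth in $t$ by the implicit function theorem. For a function $f$ of $t$, write $Q[f]=\ddot f+\rho\dot f^2/f$. We prove by induction from the leaves that, for all but finitely many $t$,
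\begin{equation}\label{eq:Q}
Q[\Psi_v(g+tg')]\le(4\rho+2)\Psi_v(g').
\end{equation}

Let $\xi=\xi_v(g+tg')$, $\xi'=\xi_v(g')$, $\lambda=\Lambda(\xi)$ and $\zeta=\xi/\lambda$. Discard the coordinates of $\xi$ that vanish identically in $t$, and the finitely many $t$ at which another coordinate vanishes. Each remaining coordinate satisfies $Q[\xi_l]\le(4\rho+2)\xi'_l$. For the coordinates $\Psi_{(v,\sigma)}$ this is the inductive hypothesis. The others are positive semidefinite quadratic forms, for which it follows from the Cauchy--Schwarz inequality.

Let $p_l=\partial_l\Lambda(\xi)=\partial_l\Phi(\zeta)/\langle\nabla\Phi(\zeta),\zeta\rangle\ge0$. Differentiating $\Phi(\zeta)=1$ twice and using eq.~\eqref{eq:hess} gives
\[
\sum_lp_l\zeta_l=1,\qquad\sum_lp_l\dot\zeta_l=0,\qquad\sum_lp_lQ[\zeta_l]\ge0.
\]
By the product rule, $Q[\xi_l]=\zeta_lQ[\lambda]+2(1+\rho)\dot\lambda\dot\zeta_l+\lambda Q[\zeta_l]$. Therefore
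\[
Q[\lambda]\le\sum_lp_lQ[\xi_l]\le(4\rho+2)\sum_lp_l\xi'_l\le(4\rho+2)\Lambda(\xi').
\]
The last step holds because $\Lambda(\xi+u\xi')\le\Lambda(\xi)+u\Lambda(\xi')$ for $u>0$. This proves eq.~\eqref{eq:Q}.

At the root, eq.~\eqref{eq:Q} shows that $\|g+tg'\|^2$ has second derivative at most $(4\nu+10)\|g'\|^2$. Integrating twice gives the required smoothness.
\end{proof}

\subsection{A norm of type 2}
For a real sequence $G$, let $\|G\|_{v_1}=|G(1)|+\sum_i|G(i+1)-G(i)|$. Pisier and Xu \cite{PX87} (see also \cite[Chapter 12]{Pis16}) proved that for $2<p<\infty$, the real interpolation space $v_p=(v_1,\ell_\infty)_{1-1/p,\,p}$ has type~2. Apart from this theorem we use only two general properties of interpolation. First, after a normalization,
\begin{equation}\label{eq:px}
\|G\|_\infty\le\|G\|_{v_p}\le C_p\|G\|_{v_1}^{1/p}\|G\|_\infty^{1-1/p}.
\end{equation}
Second, a linear map that is a contraction on $v_1$ and on $\ell_\infty$ is a contraction on $v_p$. We view a function on the leaves as a sequence by ordering the leaves lexicographically and repeating the last value.

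\begin{lem}\label{lem:type2}
There is a norm on $\cT_r$ whose type 2 constant is bounded in terms of $\nu$ alone, and for which one can take $A=2r^{1/\nu}$ and $B=r^{1-1/\nu}$.
\end{lem}
\begin{proof}
Let $G_g(\theta)=\sum_k\omega_g(\theta_{<k},\theta_k)$ be the total weight of the path to $\theta$. With $p=4\nu^2$ and $\lambda=r^{1/\nu}$, define
\[
\|g\|_\nu=\Big(\sum_v|g_v|^\nu\Big)^{1/\nu},\qquad\|g\|=\|g\|_\nu+\min_{G_g=G'+G''}\Big(\lambda^{-1}\|G'\|_{v_p}+\|G''\|_\infty\Big).
\]
By eq.~\eqref{eq:px}, the minimum lies between $\lambda^{-1}\|G_g\|_\infty$ and $\|G_g\|_\infty$. Thus $\|w_i(\theta)\|\le r^{1/\nu}+1$ and $\|w(\theta)\|\ge r/\lambda$.

Let $\sum_j\|g^j\|^2=1$ and $g=\sum_j\epsilon_jg^j$. We must show that $\|g\|$ is $O(1)$ in $L_2$, where implied constants may depend on $\nu$. We use Khintchine's inequality for Euclidean vectors: $\|\sum\epsilon_jx_j\|_{L_t}\le\sqrt t\,(\sum|x_j|^2)^{1/2}$ for $t\ge2$.

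Put $\rho_v=(\sum_j|g^j_v|^2)^{1/2}$. Minkowski's inequality gives $\sum_v\rho_v^\nu\le1$, and hence $\E\|g\|_\nu^\nu\le\nu^{\nu/2}$. Call $v$ \emph{heavy} if $\rho_v>r^{-2}$, and \emph{light} otherwise. There are at most $r^{2\nu}$ heavy nodes, and
\[
\E\max_{v\text{ light}}|g_v|^{2\nu}\le(2\nu)^\nu\sum_{v\text{ light}}\rho_v^{2\nu}\le(2\nu)^\nu r^{-2\nu}.
\]
The leaves below any node form an interval. The endpoints of these intervals for the heavy nodes cut the leaves into $m\le3r^{2\nu}$ pieces. Let $\Pi$ replace the values of a function on each piece by its value at the first leaf of that piece. This map does not depend on the signs. It is a contraction on $v_1$ and $\ell_\infty$, and hence on $v_p$.

Two leaves in the same piece have the same heavy ancestors. So outside the common part of their paths, each path has at most one edge that starts at a heavy node. It follows that
\[
\|G_g-\Pi G_g\|_\infty\le2\|g\|_\nu+2r\max_{v\text{ light}}|g_v|,
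\]
and the right side is $O(1)$ in $L_2$.

It remains to show that $\|\Pi G_g\|_{v_p}$ is $O(\lambda)$ in $L_2$. Choose optimal decompositions $G_{g^j}=G'_j+G''_j$. Then $\sum_j\|G'_j\|_{v_p}^2\le\lambda^2$ and $\sum_j\|G''_j\|_\infty^2\le1$. Since $v_p$ has type 2, $\|\Pi\sum_j\epsilon_jG'_j\|_{v_p}$ is $O(\lambda)$ in $L_2$.

The function $\Pi\sum_j\epsilon_jG''_j$ is constant on each of the $m$ pieces, and each of its values has $L_p$ norm at most $\sqrt p$. Its supremum norm is therefore at most $\sqrt p\,m^{1/p}$ in $L_2$. Its $v_1$ norm is at most $2m$ times its supremum norm. By eq.~\eqref{eq:px}, its $v_p$ norm is $O(m^{2/p})=O(r^{1/\nu})=O(\lambda)$ in $L_2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b) and (c)]
Fix $\nu\ge2$ with $2/\nu<\eps$. Give each $\cT_r$ the norm of Lemma~\ref{lem:smooth} for (b), or that of Lemma~\ref{lem:type2} for (c). Let $X$ be the $\ell_2$-sum of the spaces $\ell_2(\cT_r)$ over $r\ge2$. The inequalities that define 2-smoothness and type 2 are linear in the squared norm, so they pass to $X$.

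Given a small $\gamma$, let $r$ be the largest integer with $r^{11r}\le1/\gamma$. Then $r=\Omega(\log(1/\gamma)/\log\log(1/\gamma))$. By Lemma~\ref{lem:tree}, $X$ admits error $\gamma r^{1/2-1/(2\nu)}/(32\sqrt\nu)$ in case (b) and $\gamma r^{1-2/\nu}/32$ in case (c). For small enough $\gamma$, these exceed the stated values.
\end{proof}

\section{Applications}

\subsection{Randomized algorithms}
Let $M_\xi(\bs,z)\in\R$ be the loss of an algorithm run with a random seed $\xi$. The seed takes values in a standard Borel space and is independent of the data.

\begin{cor}\label{cor:rand}
Let $1<q<2$ and $\gamma\in(0,1]$. Suppose that $\E_\xi|M_\xi(\bs,z)|^q\le1$ and $\E_\xi|M_\xi(\bs,z)-M_\xi(\bs',z)|^q\le\gamma^q$ for all $z$ and all $\bs,\bs'$ that differ in one element. Then for $\delta\le1/e$, with probability at least $1-\delta$ over $\bs\sim\cP^n$,
\[
\big(\E_\xi[\Delta_\bs(M_\xi)^q]\big)^{1/q}\le c\Big(\gamma^{q-1}+\gamma\log(1/\delta)+n^{1/q-1}+\sqrt{\log(1/\delta)/n}\Big),
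\]
where $c$ depends only on $q$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:q} to the algorithm whose value at $(\bs,z)$ is the function $\xi\mapsto M_\xi(\bs,z)$ in $L_q$.
\end{proof}

The examples for Theorem~\ref{thm:lower}(a) take values in $L_q$ of a finite probability space, so they are randomized algorithms of this kind. Thus, for a real-valued loss, the error is linear in $\gamma$ at $q=2$ and at no smaller $q$.

\subsection{Gradients in non-Euclidean geometry}
Let $\|\cdot\|$ be a norm on $\R^d$ with dual norm $\|\cdot\|_*$. Let $f(w,z)$ be a loss that is differentiable in $w$, and write $F_\cP$ and $F_\bs$ for its true and empirical means.

\begin{cor}\label{cor:grad}
Suppose that $\|\cdot\|_*$ has martingale type 2 with constant $T$. Assume $\|\nabla f(w,z)\|_*\le1$ and $\|\nabla f(w,z)-\nabla f(w',z)\|_*\le\sigma\|w-w'\|$ for all $w,w',z$. Let the output $w_\bs$ of an algorithm satisfy $\|w_\bs-w_{\bs'}\|\le\eta\le1/\sigma$ whenever $\bs,\bs'$ differ in one element. Then for $\delta\le1/e$, with probability at least $1-\delta$,
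\[
\|\nabla F_\cP(w_\bs)-\nabla F_\bs(w_\bs)\|_*\le c\Big(\sigma\eta\sqrt{\log(n/\delta)\log(1/\delta)}+\sqrt{\log(1/\delta)/n}\Big),
\]
where $c$ depends only on $T$.
\end{cor}
\begin{proof}
The algorithm $M(\bs,z)=\nabla f(w_\bs,z)$ has uniform stability $\sigma\eta$ in the dual norm. Apply Theorem~\ref{thm:main} with $\alpha=2$ and $\beta=\infty$.
\end{proof}

\end{document}
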